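# Trading Labels for Skips: Limited-Skip CAPTCHA Solvers with Sharp Theoretical Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A CAPTCHA solver has two resources: labelled examples, which are expensive, and skips, which are cheap. Existing guarantees for solvers that skip do not say how many labels the skips can save. We study this question when a known model class contains a model that is correct on every challenge, and the challenges are drawn independently from an arbitrary mixture of in-distribution and out-of-distribution data.

We propose AnchorSolver, which uses the challenges it has skipped to decide when to answer. For every class of finite graph dimension, it reaches any failure rate $\varepsilon>0$ from $d+1$ labels, where $d$ is the DS dimension. One label suffices if the output domain is finite. Only the number of skips grows as $\varepsilon$ shrinks, and the count $d+1$ is optimal in the worst case for every $d\ge2$. If the graph dimension is infinite and out-of-distribution data are present, no numbers of labels and skips drive the worst-case failure rate to zero.

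We also prove a sharp threshold for binary classes without out-of-distribution data. Let the VC dimension be at most $d\ge64$ and the dual VC dimension at most $d^*$, where $d\le d^*\le2^{d-2}$, and let $\varepsilon$ be small. With $(C/\varepsilon)^{d^*}$ skips, one label suffices. With $(c/\varepsilon)^{d^*-3}$ skips, some classes still need $\Omega(d/\varepsilon)$ labels, the same order as with no skips.

## 1 Introduction

Labelling is a major cost of attacking a CAPTCHA scheme, and much work on solvers aims to reduce it (Ye et al., 2018). Requesting another challenge, by contrast, is usually free. Hoang et al. (2023) exploit this with LEnSolver, which skips up to $T$ challenges on which an ensemble disagrees and then answers one. They bound its success rate when the base models err independently and uniformly, and they ask for a theory without the uniformity assumptions.

Their bounds take the accuracies of the base models as given. They therefore leave open what a skip is worth. Can an attacker who refreshes often enough do without a large training set, even when most challenges come from an unfamiliar source? If so, how many refreshes are needed?

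In this paper, we answer both questions in the noise-free, distribution-free setting. Without skips, failure rate $\varepsilon$ requires order $1/\varepsilon$ labels for any nontrivial class. We show that skips remove this dependence on $\varepsilon$ exactly for the classes of finite graph dimension. Our skip budgets do not depend on the data distribution, so the solver cannot rely on seeing a training image again. We also show that, in the worst case, the saving arrives abruptly.

**Contributions.** In this setting, we prove the following.

1. We construct AnchorSolver (Section 3). For classes of finite graph dimension, its failure rate decays polynomially in $T$ with $d+1$ labels, for arbitrary out-of-distribution data. For every binary class, we bound the optimal one-label failure rate from both sides by one geometric quantity (Section 4.2).
2. We classify all model classes by the labels they need when skips are unlimited, and show that $d+1$ cannot be improved for $d\ge2$ (Section 4.3).
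3. For binary classes with $64\le d\le d^*\le2^{d-2}$, small $\varepsilon$ and no out-of-distribution data, we locate the skip budget at which the worst-case label complexity falls from $\Theta(d/\varepsilon)$ to one. Its exponent in $1/\varepsilon$ lies between $d^*-3$ and $d^*$ (Section 4.4).
4. We give a class of VC dimension two on which out-of-distribution data defeat every LEnSolver trained on the labelled examples, while AnchorSolver succeeds with one label (Section 5).

## 2 Related Work

**Skipping and Selective Classification.** The limited-skip protocol is due to Hoang et al. (2023). El-Yaniv and Wiener (2010) studied the trade-off between risk and coverage in noise-free selective classification. A budget of $T$ skips corresponds to coverage of about $1/T$, so our results concern the low-coverage end of that trade-off.

Goldwasser et al. (2020) use abstention and a batch of unlabelled test points to handle arbitrary covariate shift. Goel et al. (2023), Yu and Blanchard (2026) and Blanchard et al. (2026) study sequential versions with label feedback. These learners must answer most in-distribution points, so they need more labels as the target error shrinks. Balcan and Blum (2010) learn from one label in co-training, under a conditional independence assumption that we do not make.

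**Multiclass Learning.** The DS dimension (Daniely and Shalev-Shwartz, 2014) characterizes learnability without skips (Brukhim et al., 2022). Pabbaraju (2026) proved that the optimal label complexity is linear in it. Finite graph dimension (Natarajan, 1989) is sufficient for ordinary learning but not necessary. We show that it is the exact condition for skips to replace labels.

**Sources of Our Techniques.** The closest technical precedent is the theory of spanning paths with low crossing number (Welzl, 1988; Chazelle and Welzl, 1989), combined with the packing bound of Haussler (1995). It quickly gives a one-label guarantee for binary classes when there is no distribution shift and all challenges are visible at once. Our Lemma 2 is a directed, fractional variant of that idea. The directed form is what makes the lower bound of Theorem 2 possible.

Our stopping rule borrows rising rank thresholds from Chow et al. (1964) and the recomputation of an offline solution at each arrival from Kesselheim et al. (2013). Lemma 1 is a one-inclusion orientation argument. Finite planes were used as obstacles to partitioning by Alon et al. (1987).

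## 3 Solving CAPTCHAs Using Skipped Challenges

### 3.1 Limited-Skip Solvers

Let $\mathcal X$ be the set of images and $\mathcal S$ the output domain, of size $N_{\mathcal S}$. Let $\mathcal H\subseteq\mathcal S^{\mathcal X}$ be a model class known to the solver.

A solver receives $n$ labelled examples $(z_i,y_i)$ and then sees challenges $x_1,\dots,x_{T+1}$ one at a time. It either skips the current challenge or answers it and stops. It must answer by the last round. It may randomize and remember skipped challenges, but it cannot return to them and never sees their labels.

### 3.2 Choosing an Anchor

An *anchor* is a labelled image $z$ together with a base model $f:\mathcal X\to\mathcal S$ that is correct at $z$. The base model may be very inaccurate overall. We use two rules.

- **Rule A (one label).** Take $z=z_1$ and the constant model $f\equiv y_1$.
- **Rule B ($d+1$ labels).** Lemma 1 provides models $f_1,\dots,f_{d+1}$, where $f_j$ is trained without the $j$-th example. Take $(z_j,f_j)$ for the first $j$ with $f_j(z_j)=y_j$.

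### 3.3 AnchorSolver

The solver waits for a challenge on which $f$ is likely to be correct, given that it is correct at $z$. For a pair $e=(x,s)$, write
$$E_e=\{h\in\mathcal H:h(x)=s\}.$$
Given pairs $e_0,\dots,e_t$ and an integer $0\le k\le t$, a *$k$-weighting* is a matrix $w\in[0,1]^{(t+1)\times(t+1)}$ with zero diagonal and all row sums equal to $k$. It assigns $k$ fractional partners to each pair. Its cost is
$$\operatorname{cost}(w)=\max_{h\in\mathcal H}\sum_{u,v}w(u,v)\,\mathbf 1(h\in E_{e_u}\setminus E_{e_v}).$$

The cost is a maximum of finitely many linear functions, so its minimizers form a compact convex set. Let $\mathrm{Partners}(e_0,\dots,e_t;k)$ be the minimizer of least Euclidean norm. It is unique, so permuting the pairs permutes its rows and columns in the same way.

> **Algorithm 1: AnchorSolver**
>
> **Require:** anchor $(z,f)$, maximum number of skips $T$
>
> For $t=1,\dots,T+1$:
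>
> 1. Receive $x_t$ and set $k_t\gets\min\{t,\lfloor 3t/(T+2-t)\rfloor\}$.
> 2. Set $w\gets\mathrm{Partners}\big((z,f(z)),(x_1,f(x_1)),\dots,(x_t,f(x_t));k_t\big)$.
> 3. With probability $w(0,t)$, answer $f(x_t)$ and stop. Otherwise skip.

In the last round $k_t=t$, so the solver always answers. The algorithm also has an ensemble interpretation. The dual of the linear program selects a least favourable ensemble of models. The partners of the anchor are the challenges on which the fewest members accept $f(z)$ but reject $f(x_i)$.

## 4 Theoretical Guarantees for Limited-Skip Solvers

### 4.1 Mathematical Settings

We take $\mathcal X$ and $\mathcal S$ countable to avoid measurability questions. Let $\alpha\in(0,1]$ be the proportion of in-distribution data. We make two assumptions.

- **(S1)** Some $h^*\in\mathcal H$ gives the correct output on every image, including out-of-distribution images.
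- **(S2)** The labelled images are drawn from $P_{\rm in}$ and the challenges from $\alpha P_{\rm in}+(1-\alpha)P_{\rm out}$, all independently.

Both distributions are arbitrary and unknown.

**Definition 1.** The **failure rate** of a solver is the probability that its answer is wrong, over the examples, the challenges and its own randomness. The **minimax failure rate** with $n\ge1$ labels and $T$ skips is
$$F_\alpha(n,T)=\inf_{\text{solver}}\ \sup_{h^*,P_{\rm in},P_{\rm out}}\Pr(\text{the answer is wrong}).$$
We write $F_\alpha(n,\infty)=\inf_TF_\alpha(n,T)$.

Taking $P_{\rm out}=P_{\rm in}$ shows that $F_\alpha\ge F_1$.

**Definition 2.** A *pseudo-cube* is a nonempty finite subset of $\mathcal S^m$ in which every vector has, for every coordinate, a neighbour differing in exactly that coordinate.

- The **DS dimension** $d$ is the largest $m$ such that the restriction of $\mathcal H$ to some $m$ images contains a pseudo-cube.
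- The **graph dimension** $g$ is the VC dimension of the graphs $\{(x,h(x)):x\in\mathcal X\}$, $h\in\mathcal H$.
- The **dual graph dimension** $g^*$ is the VC dimension of the family $\{E_e\}$ of subsets of $\mathcal H$.

We have $d\le g$, since in a pseudo-cube any chosen coordinates can be changed one after another. Also $g^*<2^{g+1}$ (Assouad, 1983). For a *binary* class, with $\mathcal S=\{0,1\}$, both $d$ and $g$ equal the VC dimension. Its **dual VC dimension** $d^*$ is the VC dimension of $\{E_{(x,1)}:x\in\mathcal X\}$, and $d^*<2^{d+1}$.

### 4.2 Theoretical Guarantee for AnchorSolver

Our bound depends on how well an ensemble can keep many challenges apart.

**Definition 3.** The **separation profile** of $\mathcal H$ is given by $\delta(1)=1$ and, for $m\ge2$,
$$\delta(m)=\sup_{\pi}\ \sup_{e_1,\dots,e_m}\ \min_{i\ne j}\ \pi(E_{e_i}\setminus E_{e_j}),$$
where $\pi$ ranges over finitely supported distributions on $\mathcal H$. We write $\bar\delta(m)=\frac1m\sum_{i=1}^m\delta(i)$.

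The profile is nonincreasing. The next three lemmas are proved in Appendix A.1.

**Lemma 1.** *Suppose $d<\infty$. From any $d+1$ examples labelled by a member of $\mathcal H$, one can construct models $f_1,\dots,f_{d+1}$ such that each $f_j$ does not depend on the $j$-th example, and $f_j(z_j)=y_j$ for at least one $j$.*

**Lemma 2.** *For any $m$ pairs and any $0\le k<m$, some $k$-weighting has cost at most $2k^2m\,\bar\delta(m)$.*

**Lemma 3.** *Let $D\ge2$ be an integer. If $g^*\le D$, or if $\mathcal H$ is binary and $d^*\le D$, then $\bar\delta(m)\le22\,m^{-1/D}$.*

They yield our main upper bound, proved in Appendix A.2.

**Theorem 1.** *Use either Rule A with $\kappa=N_{\mathcal S}<\infty$, or Rule B with $\kappa=d+1<\infty$. Under (S1) and (S2), AnchorSolver has failure rate at most*
$$\frac{108\,\kappa}{\alpha}\,\bar\delta(T+2).$$
*In particular, with $D$ as in Lemma 3, its failure rate is at most $\varepsilon$ whenever $T\ge(2400\kappa/(\alpha\varepsilon))^D$.*

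The solver does not need to know $\alpha$. With Rule B, the bound does not involve $N_{\mathcal S}$. For binary classes, the profile also gives a lower bound, proved in Appendix A.3.

**Theorem 2.** *For every binary class and every $T\ge0$,*
$$\tfrac12\,\delta(4T+4)\le F_1(1,T)\le216\,\bar\delta(T+2).$$

Thus if $\delta(m)=\Theta(m^{-a})$ with $0<a<1$, then $F_1(1,T)=\Theta(T^{-a})$, and AnchorSolver attains this rate.

### 4.3 The Labels Needed with Unlimited Skips

The next theorem covers every model class. Its proof is in Appendix A.4.

**Theorem 3.**

*(a) If $g<\infty$, then $F_\alpha(d+1,\infty)=0$ for every $\alpha\in(0,1]$. If $\mathcal S$ is also finite, then $F_\alpha(1,\infty)=0$.*

*(b) For every $d\ge2$, some class with DS and graph dimension $d$ has $F_1(d,\infty)\ge d!/(2d^d)$.*

*(c) If $g=\infty$ and $\alpha<1$, then $F_\alpha(n,\infty)\ge\min\{1-\alpha,\frac12\}$ for every $n$.*

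*(d) If $g=\infty$ and $d<\infty$, then*
$$\frac1{e(n+1)}\le F_1(n,\infty)\le F_1(n,0)=O(d/n).$$
*If $d=\infty$, then $F_1(n,\infty)\ge\frac12$ for every $n$.*

With out-of-distribution data there are therefore only two possibilities. Either $d+1$ labels suffice for every accuracy, or the minimax failure rate stays above a constant however many labels and skips are allowed.

### 4.4 A Sharp Threshold in the Number of Skips

One might expect the label complexity to fall gradually as the skip budget grows. In the worst case it does not. The proof is in Appendix A.5.

**Theorem 4.** *Let $d,d^*$ be integers with $64\le d\le d^*\le2^{d-2}$, and let $0<\varepsilon\le2^{-34}$. Consider binary classes of VC dimension at most $d$ and dual VC dimension at most $d^*$.*

*(a) Every such class has $F_1(n,T)\le\varepsilon$ if*
$$n\ge d/\varepsilon\qquad\textbf{or}\qquad T\ge(4800/\varepsilon)^{d^*}.$$

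*(b) Some such class, depending on $\varepsilon$, has $F_1(n,T)>\varepsilon$ whenever*
$$n\le\frac{d}{1280\,\varepsilon}\qquad\textbf{and}\qquad T+1\le\Big(\frac1{8\varepsilon}\Big)^{d^*-3}.$$
*This holds even for solvers that know $P_{\rm in}$ and see all challenges at once.*

So the VC dimension governs the labels, and the dual VC dimension governs the skips. If only the VC dimension is bounded, take $d^*=2^{d-2}$ in (b) and $D=2^{d+1}$ in Theorem 1. The threshold is then at
$$\log T=\Theta\big(2^d\log(1/\varepsilon)\big).$$

Part (b) also bounds the risk–coverage trade-off. A selective classifier whose coverage is always at least $c$, and whose expected conditional error is $r$, gives a solver with failure rate at most $r+e^{-c(T+1)}$. For $n$ and $T$ as in (b), its worst-case $r$ therefore exceeds $\varepsilon/2$ whenever $c\ge\ln(2/\varepsilon)/(T+1)$.

## 5 Examples

The two propositions in this section are proved in Appendix A.6.

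### 5.1 Comparison with LEnSolver

Call a solver *memoryless* if, given its labelled examples and random seed, its action in round $t$ depends only on $t$ and $x_t$. Every LEnSolver trained on the labelled examples is memoryless, whatever its base models, ensemble size and threshold.

**Proposition 1.** *There is a binary class with $d=d^*=2$ on which, for all $n$ and $T$, every memoryless solver has worst-case failure rate at least $\min\{\alpha,1-\alpha\}$.*

On the same class, AnchorSolver with one label has failure rate $O(1/(\alpha\sqrt T))$.

### 5.2 Linear Models

Affine halfspaces in $\mathbb Q^\ell$, with $\ell\ge2$, have $d^*=\ell$. Take the grid $\{1,\dots,q\}^\ell$ and the uniform ensemble of the $2\ell(q-1)$ oriented axis-parallel halfspaces that cut it at half-integers. For any ordered pair of distinct grid points, some member contains the first and not the second. Hence $\delta(q^\ell)\ge1/(2\ell q)$. For fixed $\ell$, Theorem 2 and Lemma 3 give $F_1(1,T)=\Theta(T^{-1/\ell})$.

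### 5.3 Small Neural Networks

The class in Theorem 4(b) is random, but explicit networks also resist exponentially many skips.

**Proposition 2.** *Let $q\ge3$ be prime and $m\ge1$. There is a class of thresholded ReLU networks with $m+1$ inputs, width two and depth $O(\log(mq))$ for which $F_1(n,T)\ge1/(4q)$ whenever $n\le mq/40$ and $T+1\le q^{m/2-1}/10$.*

### 5.4 Discussions

Our guarantees are information-theoretic. The linear program may be expensive, and for rich classes the skip budget in Theorem 1 is impractically large. Theorem 4 shows that in the worst case no solver avoids such a budget. This gives defenders a formal reason to limit refreshes as well as failed attempts.

Our assumptions replace those of Hoang et al. (2023) rather than weaken them, and we do not treat label noise or adaptively chosen challenges. We also leave open the gap of three in the exponent of Theorem 4, and the full trade-off between labels and skips for halfspaces.

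## 6 Conclusion

For noise-free challenges drawn from a fixed mixture, skips reduce the label complexity to a constant exactly when the graph dimension is finite. In that case $d+1$ labels suffice, whatever the out-of-distribution data. For worst-case binary classes, the reduction occurs at a sharp threshold set by the dual VC dimension.

## Appendix A. Proofs of Theoretical Results

### A.1 Proofs of Lemmas 1–3

**Lemma 1.** Fix a tuple in $\mathcal X^{d+1}$, and let $W\subseteq\mathcal S^{d+1}$ be the restriction of $\mathcal H$ to it. Then $W$ contains no pseudo-cube. A *line in direction $j$* is specified by fixing all coordinates other than $j$. We claim that each vector of $W$ can be given at least one of its $d+1$ lines so that no line has two owners.

In any nonempty finite subset of $W$, some vector is alone on one of its lines. Give it that line, remove it, and repeat. This proves the claim for finite subsets. For all of $W$, use one Boolean variable for each vector and direction. Each requirement involves finitely many variables, so the claim follows by compactness. Fix such an assignment for every tuple.

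To define $f_j(x)$, replace $z_j$ by $x$ in $(z_1,\dots,z_{d+1})$, and take the line in direction $j$ specified by the other $d$ labels. Output the $j$-th coordinate of its owner, or a fixed symbol if it has none. This does not use $(z_j,y_j)$. The true label vector owns a line in some direction $j$, and then $f_j(z_j)=y_j$. ∎

**Lemma 2.** The case $k=0$ is trivial. Only finitely many membership patterns occur in the sets $E_{e_u}$. By the minimax theorem, it suffices to fix a finitely supported $\pi$ and find a $k$-weighting with
$$\sum_{u,v}w(u,v)c(u,v)\le2k^2m\bar\delta(m),\qquad c(u,v)=\pi(E_{e_u}\setminus E_{e_v}).$$

Give each $u$ its $k$ cheapest partners, and let $r_u$ be the largest of their costs. Index the pairs so that $r_1\ge\dots\ge r_m$.

Fix $j$. On $\{1,\dots,j\}$, draw an arc $u\to v$ when $u\ne v$ and $c(u,v)<r_j$. Since $r_j\le r_u$, every out-degree is at most $k-1$. The underlying graph has average degree at most $2k-2$, so by Turán's theorem it has an independent set of size at least $j/(2k-1)$. All costs within this set are at least $r_j$. Hence
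$$r_j\le\delta\big(\lceil j/(2k-1)\rceil\big).$$
The total cost is at most $k\sum_jr_j\le k(2k-1)\sum_{i\le m}\delta(i)$. ∎

**Lemma 3.** Haussler (1995) proved the following. In a set family of VC dimension at most $D$, under any probability measure, at most $e(D+1)(2e/\rho)^D$ sets have pairwise symmetric differences of measure at least $\rho$.

If $m\ge2$ pairs have separation $\gamma>0$ in Definition 3, their symmetric differences have measure at least $2\gamma$. In the binary case, at least half of the pairs share a label, and the sets with a fixed label have VC dimension $d^*$. In both cases $m\le2e(D+1)(e/\gamma)^D$.

For $D\ge2$, this gives $\delta(m)\le e\sqrt{6e}\,m^{-1/D}\le11m^{-1/D}$. Finally, $\sum_{i\le m}i^{-1/D}\le2m^{1-1/D}$. ∎

### A.2 Proof of Theorem 1

Fix a model $f$, draw $z\sim P_{\rm in}$, and run Algorithm 1 whether or not $f$ is correct at $z$. We will show that
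$$\Pr\big(f(z)=h^*(z)\text{ and the answer is wrong}\big)\le\frac{108}{\alpha}\,\bar\delta(T+2).\tag{1}$$
For Rule A, sum (1) over the constant models. For Rule B, condition on all examples but the $j$-th, which fixes $f_j$, and then sum (1) over $j$. The last sentence of the theorem follows from Lemma 3, since $108\cdot22<2400$.

**Step 1: the effect of stopping.** Draw all $T+1$ challenges in advance, and let $w_t$ be the weighting for round $t$. Put
$$a_t=w_t(0,t),\qquad q_t=k_t/t,\qquad b_t=a_t\,\mathbf 1\big(f(z)=h^*(z),\ f(x_t)\ne h^*(x_t)\big).$$
The left side of (1) equals $\sum_t\mathbb E\big[b_t\prod_{s<t}(1-a_s)\big]$. Both $a_t$ and $b_t$ are symmetric in $x_1,\dots,x_{t-1}$.

Let $G$ be a bounded function of the data that is symmetric in $x_1,\dots,x_s$. Exchanging $x_s$ with $x_i$, for $i\le s$, preserves the law of the data and turns $a_s$ into $w_s(0,i)$. Therefore
$$\mathbb E[a_sG]=\frac1s\sum_{i=1}^s\mathbb E[w_s(0,i)G]=q_s\,\mathbb E G.$$
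Apply this for $s=1,\dots,t-1$ in turn, with $G=b_t\prod_{s<u<t}(1-a_u)$. We obtain
$$\mathbb E\Big[b_t\prod_{s<t}(1-a_s)\Big]=\sigma_t\,\mathbb Eb_t,\qquad\sigma_t=\prod_{s<t}(1-q_s).\tag{2}$$

**Step 2: one round.** The challenge distribution is pointwise at least $\alpha P_{\rm in}$. So $\mathbb Eb_t\le\alpha^{-1}\mathbb E'b_t$, where under $\mathbb E'$ the image $z$ is also drawn from the challenge distribution.

Under $\mathbb E'$, the $t+1$ images are exchangeable. All $t(t+1)$ ordered pairs thus contribute equally, in expectation, to the sum defining the cost at $h=h^*$. By Lemma 2,
$$\mathbb Eb_t\le\frac{2k_t^2\sum_{i\le t+1}\delta(i)}{\alpha\,t(t+1)}\le\frac{2q_t^2}{\alpha}(T+2)\,\bar\delta(T+2).\tag{3}$$

**Step 3: summing over rounds.** Write $r=T+2-t$ and $R=\lfloor(T+2)/2\rfloor$. We always have $q_t\le3/r$. If $r\le R$, then $t\ge r$, so
$$q_t\ge\min\{1,\,3/r-1/t\}\ge\min\{1,\,2/r\}.$$
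This gives $1-q_t\le(1-1/r)^2$. Hence, for $r\le R$,
$$\sigma_t\le\prod_{u=r+1}^R(1-1/u)^2=(r/R)^2.$$
It follows that
$$\sum_t\sigma_tq_t^2\le\sum_{r\le R}\frac9{R^2}+\sum_{r>R}\frac9{r^2}\le\frac{18}R\le\frac{54}{T+2}.$$
Together with (2) and (3), this proves (1). ∎

### A.3 Proof of Theorem 2

The upper bound is Theorem 1 with Rule A. For the lower bound, take a distribution $\pi$ and $4(T+1)$ pairs whose sets $E_i$ satisfy $\pi(E_i\setminus E_j)\ge\gamma>0$ for all $i\ne j$.

Say that $i$ and $j$ *conflict* if $\pi(E_i\triangle E_j^c)<\gamma$. If $i$ conflicted with distinct $j$ and $j'$, we would have $\pi(E_j\triangle E_{j'})<2\gamma$, which is impossible. So we can keep $2(T+1)$ pairs with no conflicts. Their images are distinct, because two pairs with the same image have complementary sets.

Let $P_{\rm in}$ be uniform on these images, and draw $h^*\sim\pi$. With probability at least $1/2$, no challenge equals the labelled image, which we call $i$. Condition on such images and on the solver's seed. The solver answers some challenge $j\ne i$ when $h^*\in E_i$, and some $j'\ne i$ otherwise.

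If its first answer asserts $h^*\in E_j$, it fails on $E_i\setminus E_j$. If its second answer asserts $h^*\notin E_{j'}$, it fails on $E_{j'}\setminus E_i$. Both sets have measure at least $\gamma$.

In the remaining case, it fails on $(E_i\cap E_j)\cup(E_i^c\cap E_{j'}^c)$. For $j\ne j'$, this set contains $E_j\setminus E_{j'}$. For $j=j'$, it equals $E_i\triangle E_j^c$. Its measure is again at least $\gamma$. Hence $F_1(1,T)\ge\gamma/2$. ∎

### A.4 Proof of Theorem 3

**(a)** If $g$ is finite, so are $d$ and $g^*$. Apply Theorem 1.

In the remaining parts, we fix $n$ and $T$ and draw the challenges uniformly from a set of at least $m$ images. The probability that some challenge equals a labelled image is at most $n(T+1)/m$. We let $m\to\infty$, so we may disregard this event.

**(b)** Let $\mathcal X=\{1,\dots,d\}\times\mathbb Q$. For each multilinear polynomial $\phi\in\mathbb Q[u_1,\dots,u_d]$, let $h_\phi(i,a)$ be the polynomial obtained by setting $u_i=a$.

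The outputs at two distinct images with the same $i$ determine $\phi$. Among any $d+1\ge3$ distinct images, two share an $i$, and they determine the output at a third. Hence the graph dimension is at most $d$. The polynomials $\sum_ic_i\prod_{j\ne i}u_j$, with $c\in\{0,1\}^d$, give a pseudo-cube on the images $(i,0)$. So both dimensions equal $d$.

Let $P_{\rm in}$ be uniform on $\{1,\dots,d\}\times\{1,\dots,m\}$. Draw the coefficients of $\phi$ independently and uniformly from the integers in $[-B,B]$. With probability $d!/d^d$, the $d$ labelled images are $(1,a_1),\dots,(d,a_d)$ in some order. In that case put
$$\psi=\prod_i(u_i-a_i).$$
The models $h_\phi$ and $h_{\phi+\psi}$ agree on the labelled images and differ on every other image. For fixed images and seed, the solver therefore fails on at least one of them. The laws of $\phi$ and $\phi+\psi$ are within total variation distance $2^dm^d/(2B+1)$. Letting $B\to\infty$ and then $m\to\infty$ gives the bound.

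**(c)** Since $g=\infty$, there are $m$ images with reference outputs such that, for each subset $B$ of these images, some $h_B\in\mathcal H$ departs from the reference exactly on $B$.

Let $\beta=\min\{1-\alpha,\frac12\}$, and draw $B$ uniformly among subsets of size $\lfloor\beta m\rfloor$. Put $h^*=h_B$, and let $P_{\rm in}$ be uniform outside $B$. The uniform distribution on all $m$ images is pointwise at least $\alpha P_{\rm in}$. So we can choose $P_{\rm out}$ to make the challenges uniform and independent of $B$.

All observed labels are reference outputs. Given the solver's view, each unlabelled image lies in $B$ with probability $\beta+o(1)$. The reference output is wrong on $B$, and every other output is wrong outside $B$. The failure rate is therefore at least $\beta-o(1)$.

**(d)** Use the same images with $P_{\rm in}$ uniform. Put each image in $B$ independently with probability $\beta=1/(n+1)$. With probability at least $(1-\beta)^n\ge1/e$, no labelled image lies in $B$. The solver then fails with conditional probability at least $\min\{\beta,1-\beta\}=\beta$.

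For the upper bound, the one-inclusion predictor has expected error $O(\mu/n)$, where $\mu$ is the maximum density of a finite one-inclusion hypergraph of $\mathcal H$ (Daniely and Shalev-Shwartz, 2014). Pabbaraju (2026, Theorem 1) gives $\mu=O(d)$.

If $d=\infty$, draw the target uniformly from a pseudo-cube on $m$ images, with $P_{\rm in}$ uniform. Condition on the solver's view and seed, and then on the outputs at all images except the one it answers. The remaining output is uniform on at least two values, so the solver fails with probability at least $1/2$. ∎

### A.5 Proof of Theorem 4

Part (a) follows from Theorem 1 and the bound $F_1(n,0)\le d/(n+1)$ of Haussler et al. (1994). For part (b), we first prove a lemma.

Consider a possibly random finite binary matrix, known to the solver. Its $K$ rows are models and its columns are images. Let $h^*$ be a uniform row, let $P_{\rm in}$ be uniform, and let $\alpha=1$. Suppose that the entry in a uniform row and column equals one with probability $p\le1/3$. Let $V$ be the set of rows consistent with the labelled examples. Call a column *undecided* if its fraction of ones on $V$ lies in $[p/2,3p/2]$.

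**Lemma 4.** *With probability at least $0.9$, we have $|V|\ge Kp^{20np}$. Every solver, even one that sees all challenges at once, fails with probability at least*
$$\frac p2\,\Pr(\text{all }T+1\text{ challenges are undecided}).$$

*Proof.* The quantity $\mathbb E\ln(K/|V|)$ is the entropy of the label vector given the matrix and the labelled images. Each label is Bernoulli$(p)$, so this entropy is at most $2np\ln(1/p)$. Markov's inequality gives the first claim.

Given the solver's view, $h^*$ is uniform on $V$. So either answer on an undecided column is wrong with probability at least $p/2$. ∎

Now put $p=4\varepsilon\le2^{-32}$. Take a matrix of independent Bernoulli$(p)$ entries with
$$K=\lfloor p^{-d/8}\rfloor\ \text{rows},\qquad N=\lfloor p^{-(d^*-2)}\rfloor\ \text{columns}.$$

**VC dimension.** Let $r=d+1$. Shattering $r$ columns requires $2^d$ rows that each have at least $r/2$ ones in those columns. A given row has this property with probability at most $2^rp^{r/2}\le p^{3r/8}$. Since $d^*\le2^{d-2}$, some $r$ columns are shattered with probability at most
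$$N^r\big(Kp^{3r/8}\big)^{2^d}\le p^{-r(d^*-2)+r2^{d-2}}\le p^{2r}.$$

**Dual VC dimension.** Let $r=d^*+1$. Shattering $r$ rows requires a separate column for each of the $\binom r2$ patterns with exactly two zeros. We have $Np^{r-2}\le p$ and $d\le d^*$. So some $r$ rows are shattered with probability at most
$$K^r\big(Np^{r-2}\big)^{\binom r2}\le p^{-rd/8+rd^*/2}\le p^r.$$
Both dimension bounds therefore hold except with probability at most $p^2$.

**Failure rate.** Take the largest $n$ and $T$ allowed in (b). Then $n\le d/(320p)$ and $T+1\le(2p)^{-(d^*-3)}$. We exclude three events, each of probability at most $0.1$.

1. The set $V$ has fewer than $p^{-d/16}/2$ rows. Lemma 4 bounds this probability, since $20np\le d/16$.
2. Some challenge equals a labelled image. This has probability at most $n(T+1)/N\le d\,2^{-(d^*-3)}/160$.
3. Neither of these events occurs, but some challenge is not undecided.

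For the third event, condition on the sampled column indices, the target row index and the entries of the labelled columns. This fixes $V$ and leaves the other columns independent. By Chernoff's bound, the probability is at most $2(T+1)e^{-p|V|/12}$. Since $d\ge64$ and $p\le2^{-32}$,
$$\frac{p|V|}{12}\ge\frac{p^{1-d/16}}{24}\ge\frac{p^{-d/32}}{24p}\ge\frac{2^d}{24p},\qquad\ln(T+1)\le2^{d-2}\ln(1/p).$$
So this probability is below $0.1$.

By Lemma 4, the Bayes failure rate, averaged over the matrix, is at least $0.35p$. Hence some matrix satisfying both dimension bounds has Bayes failure rate at least $0.35p-p^2>\varepsilon$. The same matrix works for smaller $n$ and $T$. ∎

### A.6 Proofs of Propositions 1 and 2

**Proposition 1.** Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over primes $q$, and let $\mathcal H$ consist of the indicators of lines. Two points lie on at most one line, and two lines share at most one point, so $d=d^*=2$.

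In one plane, take a uniformly random line $L$ as the target. Let $P_{\rm in}$ be uniform on the plane and $P_{\rm out}$ uniform on $L$. A point lies on $L$ with probability $1/q$, and two distinct points both do with probability $1/(q^2+q)<1/q^2$. Hence every fixed subset $A$ of the plane satisfies
$$\mathbb E\big(P_{\rm out}(A)-P_{\rm in}(A)\big)^2\le1/q.\tag{4}$$

Except with probability $(n+T+1)/q$, no draw from $P_{\rm in}$ lies on $L$. Up to this error, we may give the solver all-zero training labels and take the correct output in round $t$ to be the indicator $o_t$ that $x_t$ came from $P_{\rm out}$.

The solver's action maps $\mathcal X\to\{0,1,\text{skip}\}$ are then independent of $L$. Replace the argument of each map by a fresh draw from $P_{\rm in}$. By (4), applied to the three preimages of each map, this changes the joint law of the actions and the $o_t$ by at most $3(T+1)/(2\sqrt q)$ in total variation.

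After the replacement, the actions are independent of the $o_t$. The answer is then wrong with probability at least $\min\{\alpha,1-\alpha\}$. Let $q\to\infty$. ∎

**Proposition 2.** For $s\in\{0,\dots,q-1\}^m$ and $(b,u)\in\{0,\dots,q-1\}^{m+1}$, let $h_s(b,u)=1$ exactly when $q$ divides $v=b+\langle s,u\rangle$.

Take $J=\lceil\log_2((m+1)q)\rceil$, so that $0\le v\le2^Jq$. The successive maps $v\mapsto|v-2^jq|$, for $j=J-1,\dots,0$, preserve divisibility by $q$ and end in $[0,q]$. The output is one exactly when the final value satisfies $|v-q/2|\ge q/2$. Each absolute value uses two ReLU units, which gives the stated architecture.

For a uniform input, the $K=q^m$ outputs are pairwise independent Bernoulli$(1/q)$ variables. By Lemma 4, $|V|\ge q^{m/2}$ with probability at least $0.9$. Given such a $V$, Chebyshev's inequality shows that each challenge is undecided except with probability $4q^{1-m/2}$. So all challenges are undecided with probability at least $1/2$, and Lemma 4 gives failure rate at least $1/(4q)$. ∎
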